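# The Self-Concordance Parameter of δ-Barriers: Dimension-Free Bounds and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A δ-barrier is a barrier function whose domain contains the feasible set and stays within distance δ of it. We ask how much this freedom can lower the self-concordance parameter, which governs the iteration count of interior point methods and equals the dimension $n$ in the worst case. We prove that every compact convex set of Gaussian width $w$ has optimal δ-barrier parameter at most $1+2w^2/\delta^2$. We also bound the parameter by $O(k\log^2k)$, where $k$ is the metric entropy at scale $\delta/2$. Neither bound involves $n$. Conversely, relaxing the unit cube by $o(\sqrt n)$ leaves its parameter at $(1-o(1))n$. Finally, we determine the worst-case parameter, up to absolute constants, for the convex hull of $N$ data points and for systems of $N$ linear constraints.

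## 1. Introduction

When a feasible set is learned from data, it is known only up to some resolution. Babier et al. (2018) model this with *δ-barriers*, which may extend a distance δ beyond the feasible set, and show that minimizing one gives a nearly optimal objective value. They treat δ as an estimation error and set aside self-concordance, the property that makes Newton's method efficient.

We ask whether δ can also be a resource: *what is the smallest self-concordance parameter of a δ-barrier?* For exact barriers, $n$ always suffices and is sometimes necessary. Two examples show how different the answer becomes.

**Portfolios.** Every exact barrier for the simplex $\{x\ge0,\ \sum_i x_i\le1\}$ has parameter at least $n$. We show that every compact convex subset of it, whatever risk limits define that subset, has a δ-barrier with parameter $O(1+\delta^{-2}\log n)$.

**Monotone Schedules.** Exact barriers for $\{0\le x_1\le\dots\le x_n\le1\}$ also need parameter $n$. If a root-mean-square error $\tau\le1/2$ is tolerated, every compact convex subset has a δ-barrier with parameter $O(\tau^{-1}\log^2(1/\tau))$, for all $n$.

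Our answer has three parts:

- A universal construction in which the dimension is replaced by Gaussian width (Theorem 1) or, up to a logarithmic factor, by metric entropy (Theorem 2).
- A lower bound for sets with an approximate corner, with asymptotically sharp constant (Theorem 3).
- Matching upper and lower bounds for sets described by data points or by linear constraints (Theorems 4 and 5).

Section 2 defines the problem. Sections 3 and 4 give the upper bounds, and Section 5 the lower bound. Section 6 treats the two case studies, and Section 7 concludes. Proofs are in the Electronic Companion.

### 1.1. Relationship to Prior Work

**Universal Barriers.** Nesterov and Nemirovskii (1994) showed that every convex body has a barrier with parameter $O(n)$. Bubeck and Eldan (2019) obtained $(1+o(1))n$ from the Cramér transform of the uniform measure. Lee and Yue (2021) and Chewi (2021) reached $n$. We keep the Cramér transform and the moment inequality of Bubeck and Eldan, change the measure, and then apply a level-set construction of Nesterov (2018).

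**Barriers for Approximate Sets.** The closest work is by Tunçel and Nemirovski (2010), who trade accuracy for a smaller parameter by aggregating many structured constraints. Their barriers are explicit. Ours are not, but they apply to every convex set and come with matching lower bounds. We know of no earlier bound by Gaussian width or metric entropy.

**Lower Bounds.** A vertex at which exactly $n$ independent facets meet forces parameter $n$ (Nesterov and Nemirovskii 1994, Proposition 2.3.6). Hildebrand (2013) generalizes this using cross-ratios, and Bubeck et al. (2018) treat $\ell_p$ balls by a coordinatewise random walk. Our proof also averages over coordinates, but it must cover every set in a large neighborhood. That orthants should resist smoothing was suggested to us by the Hilbert space examples of Nemirovskii and Semenov (1973).

**Gaussian Geometry.** Gaussian smoothing of a support function has bias controlled by Gaussian width (see Abernethy et al. 2014). In our construction the bias is controlled by the Wills functional, which we estimate following McMullen (1991) and Mourtada (2023). Lemma 3 is a variant of the geometric lemma of Milman and Szarek (2000), and Lemma 4 is a standard estimate in the style of Carl and Pajor (1988). We prove both in the form we need and claim no novelty for them.

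## 2. Problem Definition

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $[t]^+=\max\{t,0\}$, and $f^*$ for the Fenchel conjugate. Logarithms are natural, and $c,C$ are positive absolute constants.

The feasible set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex. Its open δ-neighborhood is $\mathcal N_\delta(\mathcal X)$. Its *Gaussian width* is $w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}g^\top x$, where $g$ is a standard Gaussian vector. Width is translation invariant and additive under Minkowski sums. The convex hull of $m$ points in $R\mathbb B$ has width at most $R\sqrt{2\log m}$.

A $C^3$ function $\Phi$ on an open convex set $\Omega$ is *self-concordant* if it has positive definite Hessian, tends to $\infty$ at boundary points, and satisfies $|\Phi'''|\le2(\Phi'')^{3/2}$ along every line. It is a *barrier with parameter* $\nu$ if also $(\Phi')^2\le\nu\Phi''$ along every line.

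**Definition 1.** Following Babier et al., a *δ-barrier* for $\mathcal X$ is a continuous $B:\mathbb R^n\to[0,1)$ with $\mathcal X\subset\{B>0\}\subseteq\mathcal N_\delta(\mathcal X)$. We say it has *parameter* $\nu$ if $-\log B$ is a barrier with parameter $\nu$ on $\{B>0\}$. Let $\nu_\delta(\mathcal X)$ be the infimum of these parameters.

Any barrier $\Phi$ whose domain lies between $\mathcal X$ and $\mathcal N_\delta(\mathcal X)$ gives such a function, namely $B=\frac12e^{\min\Phi-\Phi}$ extended by zero.

We use five known facts. For the first three, see Nesterov and Nemirovskii (1994, Chapter 2) or Nesterov (2018, Chapter 5).

- **(F1)** Self-concordance is preserved by Fenchel conjugation and by adding a convex quadratic.
- **(F2)** Parameters add under sums and are preserved by restriction to a subspace meeting the domain. A ball constraint or a linear inequality contributes parameter 1.
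- **(F3)** A barrier with parameter $\nu$ satisfies $\nabla\Phi(x)^\top(y-x)\le\nu$ for $x\in\Omega$ and $y\in\operatorname{cl}\Omega$.
- **(F4)** Every bounded open convex subset of $\mathbb R^n$ has a barrier with parameter $n$ (Lee and Yue 2021). In particular, $\nu_\delta(\mathcal X)\le n$.
- **(F5)** A centered real log-concave random variable satisfies $|\mathbb E\xi^3|\le2(\mathbb E\xi^2)^{3/2}$ (Bubeck and Eldan 2019, Lemma 2 of the arXiv version).

The parameter makes the $(\delta,\epsilon)$-optimality guarantee of Babier et al. quantitative. Let $x^*$ minimize a unit cost vector $\mathbf c$ over $\mathcal X$, and let $x^\lambda$ minimize $\mathbf c^\top x-\lambda\log B(x)$. Then (F3) and the inclusion $x^\lambda\in\mathcal N_\delta(\mathcal X)$ give
$$\mathbf c^\top x^\lambda-\nu\lambda\le \mathbf c^\top x^*<\mathbf c^\top x^\lambda+\delta .$$
Standard path following halves $\lambda$ in $O(\sqrt\nu)$ Newton steps.

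## 3. Self-Concordant δ-Barriers from Gaussian Width

We first reduce the task to finding a self-concordant function that is small on $\mathcal X$ and large away from it.

**Lemma 1 (Nesterov 2018).** *Let $f\ge0$ be self-concordant on $\mathbb R^n$, and suppose $\{f<L\}$ is nonempty. Then $-(1+L)\log(L-f)$ is a barrier with parameter $1+L$ on $\{f<L\}$.*

A multiple of the squared distance to $\mathcal X$ has the right level sets but is not smooth enough. We measure the cost of smoothing it by the *Wills functional*
$$W_\sigma(\mathcal Y)=(2\pi\sigma^2)^{-n/2}\int e^{-\operatorname{dist}(y,\mathcal Y)^2/2\sigma^2}\,dy .$$
For compact convex $\mathcal Y$, McMullen's (1991) inequality states that $\log W_\sigma(\mathcal Y)\le w(\mathcal Y)/\sigma$ (see also Mourtada 2023). Suppose $\mathcal Y$ is covered by at most $e^k$ compact convex sets, each of width at most $\omega$. Bounding the integrand by the sum of the integrands of the covering sets gives
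$$\log W_\sigma(\mathcal Y)\le k+\omega/\sigma. \tag{1}$$

The next lemma is the main step.

**Lemma 2.** *Let $h:\mathbb R^n\to\mathbb R$ be convex, with $h^*=\infty$ outside a compact convex set $\mathcal Y$. For $\sigma>0$, define*
$$V(y)=\min_x\Big\{h^*(x)+\frac{\|y-x\|^2}{2\sigma^2}\Big\},\qquad \phi(\theta)=\log\int \frac{e^{\theta^\top y-V(y)}}{(2\pi\sigma^2)^{n/2}}\,dy .$$
*Then $\phi$ is self-concordant on $\mathbb R^n$, and for all $\theta$,*
$$0\le\phi(\theta)-h(\theta)-\tfrac12\sigma^2\|\theta\|^2\le\log W_\sigma(\mathcal Y). \tag{2}$$

Take $h$ to be the support function of a compact convex set $\mathcal K$, and put $f=\phi^*+\phi(0)$. This is the Cramér transform of the probability density proportional to $e^{-\operatorname{dist}(y,\mathcal K)^2/2\sigma^2}$. Our δ-barrier is
$$B(x)=\tfrac12\big([1-f(x)/L]^+\big)^{1+L},\qquad L=\frac{\delta^2}{2\sigma^2}. \tag{3}$$

**Proposition 1.** *Suppose $\mathcal K\subseteq\mathcal X\subseteq\mathcal K+r\mathbb B$ and $\log W_\sigma(\mathcal K)<(1-r^2/\delta^2)L$. Then (3) is a δ-barrier for $\mathcal X$ with parameter $1+L$.*

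Taking $\mathcal K=\mathcal X$ and tuning $\sigma$ gives our first main result.

**Theorem 1.** *For every compact convex $\mathcal X$ and every $\delta>0$,*
$$\nu_\delta(\mathcal X)\le1+\frac{2\,w(\mathcal X)^2}{\delta^2}.$$
*More generally, if $\mathcal X$ is covered by at most $e^k$ compact convex sets of width at most $\omega$, then $\nu_\delta(\mathcal X)\le1+(\sqrt k+\sqrt2\,\omega/\delta)^2$.*

The simplex has width at most $\sqrt{2\log(n+1)}$. Its compact convex subsets therefore satisfy $\nu_\delta\le1+4\delta^{-2}\log(n+1)$, which is the portfolio example.

**Remark 1 (Contexts).** Suppose the sets $\mathcal X(u)$ vary continuously with a context $u$ in the Hausdorff metric and lie in a compact convex bounding set $\mathcal P$. Any $L>2w(\mathcal P)^2/\delta^2$ then serves all contexts, and (3) is jointly continuous in $(x,u)$. Indeed, $\phi$ is jointly continuous in $(\theta,u)$ by dominated convergence. For bounded $x$, (2) confines the maximization defining $\phi^*(x)$ to a bounded set that does not depend on $u$.

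## 4. Self-Concordant δ-Barriers from Metric Entropy

Gaussian width grows linearly with the diameter. The next bound depends only on the number of decisions that can be distinguished at a given resolution.

**Theorem 2.** *Let $k\ge2$ be an integer and $0<r\le\delta/2$. If $\mathcal X$ is covered by at most $e^k$ balls of radius $r$, then*
$$\nu_\delta(\mathcal X)\le Ck\Big(1+\frac{r^2}{\delta^2}\log^2k\Big).$$
*In particular, $\nu_\delta(\mathcal X)=O(k\log^2k)$, and $\nu_\delta(\mathcal X)=O(k)$ if also $r\le\delta/\log k$.*

The covering balls have width about $r\sqrt n$, so inserting them into Theorem 1 would bring back the dimension. Instead, we apply Proposition 1 to the convex hull of a net.

**Lemma 3.** *Let $k\ge2$ be an integer, and let $\mathcal S\subseteq\mathcal X\subseteq\mathcal S+r\mathbb B$ with $|\mathcal S|\le e^k$. Then $\operatorname{conv}\mathcal S$ is covered by at most $e^{2k}$ compact convex sets of width at most $Cr\sqrt k\log k$.*

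For monotone schedules, take $\delta=\tau\sqrt n$ and $r=\delta/2$. One may then take $k=O(1/\tau)$ (van der Vaart and Wellner 1996, Theorem 2.7.5), which gives the second example. The width bound alone would give order $\tau^{-2}$.

## 5. Lower Bounds under Relaxation

Relaxation removes every vertex. Moreover, the $\kappa\sqrt n$-neighborhood of the unit cube lies between concentric balls whose ratio of radii does not depend on $n$. One might therefore expect it to have a barrier with bounded parameter. In fact, the classical lower bound survives whenever the constraints at a corner hold approximately *on average*.

**Theorem 3.** *Let $a>0$ and $\kappa\ge0$. Suppose an open convex set $\Omega\subset\mathbb R^n$ satisfies*
$$[0,a]^n\subseteq\operatorname{cl}\Omega\qquad\text{and}\qquad\frac1n\sum_{i=1}^n[-x_i]^+\le\kappa a\quad\text{for all }x\in\Omega .$$
*Then every barrier on $\Omega$ has parameter at least $(1-10\kappa^{1/4})\,n$.*

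A point within distance δ of the nonnegative orthant has $\sum_i[-x_i]^+\le\delta\sqrt n$. Together with (F4), this gives the following.

**Corollary 1.** $\ \big(1-10(\delta/\sqrt n)^{1/4}\big)\,n\le\nu_\delta([0,1]^n)\le n.$

The scale $\sqrt n$ is correct, since a ball gives parameter 1 once $\delta>\sqrt n/2$.

Let $\kappa_0=20^{-4}$. At $\delta=\kappa_0\sqrt n$, the cube has $\nu_\delta\ge n/2$. It also has $w^2/\delta^2=n/(2\pi\kappa_0^2)$, and it is covered by $(1+2/\kappa_0)^n$ balls of radius $\delta/2$. Hence Theorem 1 is sharp up to a constant factor, and Theorem 2 is sharp up to its logarithmic factor.

## 6. Case Studies

We now consider two ways of describing a feasible set within a ball of radius $R$. Let $\rho=R/\delta\ge1$ and $N\ge2$, and define
$$\Lambda=\min\big\{n,\ N,\ \rho^2\log(e+eN/\rho^2)\big\}.$$
Both upper bounds use the following estimate.

**Lemma 4.** *Let $s_1,\dots,s_N\in R\mathbb B$, let $m\ge1$ be an integer, and put $\ell=\log(e+eN/m)$. Then $\operatorname{conv}\{0,s_1,\dots,s_N\}$ is covered by at most $e^{m\ell}$ translates of a compact convex set of width at most $R\sqrt{2\ell}$.*

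### 6.1. Barriers Built from Feasible Decisions

Suppose a classifier must accept $N$ observed feasible decisions and reject every decision at distance δ or more from their convex hull. The next result determines, in the worst case, how good a barrier it can be.

**Theorem 4.** *If $\mathcal X$ is contained in the convex hull of $N$ points of $R\mathbb B$, then $\nu_\delta(\mathcal X)\le1+12\Lambda$. Conversely, for all $n$, $N$ and $\rho\ge1/\kappa_0$, some such convex hull has $\nu_\delta\ge c\Lambda$.*

At fixed resolution and in high dimension, the worst-case parameter thus grows as the logarithm of the size of the data set.

### 6.2. Barriers Built from Linear Constraints

Let $\mathcal X=\{x\in R\mathbb B: a_i^\top x\le b_i,\ i=1,\dots,N\}$ be nonempty, with $\|a_i\|\le1$. The cube has only $2n$ facets, so Corollary 1 rules out a logarithmic bound when the tolerance is distance to $\mathcal X$. Such a bound does hold when the tolerance applies to each constraint separately. Call a barrier *admissible* if its domain contains $\mathcal X$ and every point of its domain satisfies $a_i^\top x<b_i+\delta$ for all $i$.

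**Theorem 5.** *Every such system has an admissible barrier with bounded domain and parameter at most $1+12\Lambda$. Conversely, for all $n$, $N$ and $\rho\ge1/\kappa_0$, there is a system for which every admissible barrier has parameter at least $c\Lambda$.*

For comparison, aggregating the constraints by log-sum-exp needs inverse temperature of order $(\log N)/\delta$, and its usual analysis gives a parameter of order $\rho^2\log^2N$. Theorem 5 removes one logarithm and shows that the other is necessary.

## 7. Discussion and Conclusion

A tolerance of δ allows the dimension in the universal barrier theorem to be replaced by the statistical complexity of the feasible set at scale δ. Three limitations remain.

**Cost of an iteration.** Our results bound Newton steps, not arithmetic operations. Evaluating (3) involves a log-concave integral and a Fenchel conjugate, as for the entropic barrier.

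**Individual sets.** The bounds are sharp over classes of sets, not for each set. An ellipsoid has parameter 1 however wide it is. We have also not optimized the constants in the lower bounds.

**The logarithm in Theorem 2.** We do not know whether $\nu_\delta=O(k)$ holds when $r$ is a fixed fraction of δ.

# Electronic Companion

## EC.1. Proofs of the upper bounds

**Proof of Lemma 1.** Let $\Psi=-\log(L-f)$. Along a line, put $s=L-f\in(0,L]$, $\alpha=(f''/s)^{1/2}$ and $\beta=f'/s$. Then
$$\Psi'=\beta,\qquad\Psi''=\alpha^2+\beta^2,\qquad\Psi'''=f'''/s+3\alpha^2\beta+2\beta^3 .$$
Self-concordance of $f$ gives $|f'''|/s\le2\sqrt L\,\alpha^3$. By the Cauchy–Schwarz inequality,
$$|\Psi'''|\le2\sqrt{1+L}\,\Big(\alpha^6+\beta^2\big(\tfrac32\alpha^2+\beta^2\big)^2\Big)^{1/2}\le2\sqrt{1+L}\,(\Psi'')^{3/2}.$$
Also $\Psi''>0$, $(\Psi')^2\le\Psi''$, and $\Psi\to\infty$ at the boundary. Multiplying $\Psi$ by $1+L$ proves the claim. ∎

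**Proof of Lemma 2.** Let $\gamma$ be the density of $N(0,\sigma^2I)$. For $y=z+\sigma^2\theta$, we have
$$\theta^\top y-\frac{\|y-x\|^2}{2\sigma^2}=\theta^\top x+\frac{\sigma^2\|\theta\|^2}2-\frac{\|z-x\|^2}{2\sigma^2}.$$
Therefore
$$e^{\phi(\theta)-\sigma^2\|\theta\|^2/2}=\int\max_{x\in\mathcal Y}\Big\{e^{\theta^\top x-h^*(x)}\,\gamma(z-x)\Big\}\,dz .$$
The factor $e^{\theta^\top x-h^*(x)}$ is at most $e^{h(\theta)}$, so the integral is at most $e^{h(\theta)}W_\sigma(\mathcal Y)$. Fixing $x\in\partial h(\theta)$ makes this factor equal to $e^{h(\theta)}$, so the integral is at least $e^{h(\theta)}$. This proves (2).

In particular, $\phi$ is a finite log-Laplace transform and hence smooth. Its second and third derivatives at $\theta$ in a direction $v\neq0$ are the second and third central moments of $v^\top Y$, where $Y$ has density proportional to $e^{\theta^\top y-V(y)}$. The variance is positive because $Y$ has a density. The function $V$ is convex, so $Y$ and its marginal $v^\top Y$ are log-concave. Self-concordance follows from (F5). ∎

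**Proof of Proposition 1.** The conjugate of $h+\sigma^2\|\cdot\|^2/2$ is $\operatorname{dist}(\cdot,\mathcal K)^2/2\sigma^2$, and $\phi(0)=\log W_\sigma(\mathcal K)$. Taking conjugates in (2) gives
$$L\,\frac{\operatorname{dist}(x,\mathcal K)^2}{\delta^2}\le f(x)\le L\,\frac{\operatorname{dist}(x,\mathcal K)^2}{\delta^2}+\log W_\sigma(\mathcal K).$$
Thus $f$ is finite and nonnegative, and it is self-concordant by (F1). The right inequality and the hypothesis give $f<L$ on $\mathcal X$. The left inequality gives $\{f<L\}\subseteq\mathcal N_\delta(\mathcal K)\subseteq\mathcal N_\delta(\mathcal X)$. Finally, $-\log B$ differs by a constant from the barrier of Lemma 1. ∎

**Proof of Theorem 1.** Take any $L>(\sqrt k+\sqrt2\,\omega/\delta)^2$ and set $\sigma=\delta/\sqrt{2L}$. By (1),
$$\log W_\sigma(\mathcal X)\le k+\sqrt{2L}\,\omega/\delta\le\sqrt L\,\big(\sqrt k+\sqrt2\,\omega/\delta\big)<L .$$
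Apply Proposition 1 with $\mathcal K=\mathcal X$ and $r=0$, and take the infimum over $L$. The first statement is the case $k=0$, $\omega=w(\mathcal X)$. ∎

**Proof of Lemma 3.** Translate so that $0\in\mathcal X$.

*Step 1: $\mathcal X$ is close to a subspace.* For $i=1,\dots,k$, choose $x_i\in\mathcal X$ farthest from the span of $x_1,\dots,x_{i-1}$, and call that distance $d_i$. Then $d_1\ge\dots\ge d_k$, and $\mathcal X$ lies within distance $d_k$ of $E=\operatorname{span}\{x_1,\dots,x_k\}$.

If $d_k>0$, the simplex $\operatorname{conv}\{0,x_1,\dots,x_k\}\subseteq\mathcal X$ has $k$-dimensional volume $\prod_id_i/k!\ge(d_k/k)^k$. The covering bounds this volume by $e^k(2r)^k$. In every case, therefore, $d_k\le6kr$.

Let $P$ be the orthogonal projection onto $E$, and put $\mathcal T=(I-P)\mathcal S$. Then $\mathcal T\subseteq6kr\mathbb B$.

*Step 2: Averaging and rounding.* For $s,t\in\mathcal T$, the midpoint $(s+t)/2$ lies in $(I-P)\mathcal X$. It is therefore within distance $r$ of some point $\pi(s,t)\in\mathcal T$. Define
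$$\mathcal A=\operatorname{conv}\Big\{\frac{s+t}2-\pi(s,t):s,t\in\mathcal T\Big\},\qquad \mathcal U_t=\operatorname{conv}\Big(\{0\}\cup\Big\{\frac{s-t}{\|s-t\|}:s\in\mathcal T\setminus\{t\}\Big\}\Big).$$
Counting generators gives $w(\mathcal A)\le2r\sqrt k$ and $w(\mathcal U_t)\le\sqrt{2k}$.

Given $z\in\operatorname{conv}\mathcal T$, let $Z_0$ be a $\mathcal T$-valued random vector with mean $z$. Put $Z_{j+1}=\pi(Z_j,Z_j')$, where $Z_j'$ is an independent copy of $Z_j$. Then $\mathbb EZ_j-\mathbb EZ_{j+1}\in\mathcal A$.

Let $v_j^2=\mathbb E\|Z_j-\mathbb EZ_j\|^2$. We have $v_0\le6kr$, and the triangle inequality in $L^2$ gives
$$v_{j+1}\le\big(\mathbb E\|Z_{j+1}-\mathbb EZ_j\|^2\big)^{1/2}\le v_j/\sqrt2+r .$$
For $J=\lceil2\log_2(12k)\rceil$, it follows that $v_J\le r/2+r/(1-2^{-1/2})\le4r$.

Thus $\mathbb E\|Z_J-Z_J'\|\le\sqrt2\,v_J\le6r$, and some $t\in\mathcal T$ satisfies $\mathbb E\|Z_J-t\|\le6r$. For this $t$, we have $\mathbb EZ_J-t\in6r\,\mathcal U_t$. Summing the increments of the means gives
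$$z\in t+J\mathcal A+6r\,\mathcal U_t .$$

*Step 3: The cover.* Let $x\in\operatorname{conv}\mathcal S$. Then $Px\in Ps+r(\mathbb B\cap E)$ for some $s\in\mathcal S$, and $(I-P)x\in\operatorname{conv}\mathcal T$. So $x$ lies in one of the sets
$$Ps+t+r(\mathbb B\cap E)+J\mathcal A+6r\,\mathcal U_t,\qquad s\in\mathcal S,\ t\in\mathcal T .$$
There are at most $e^{2k}$ of these. Since $\dim E\le k$, each has width at most $(2J+10)\,r\sqrt k$. ∎

**Proof of Theorem 2.** Project the centers of the covering balls onto $\mathcal X$. Projection is nonexpansive, so this gives a set $\mathcal S$ as in Lemma 3. Let $\mathcal K=\operatorname{conv}\mathcal S$, and let $\omega=Cr\sqrt k\log k$ be the width bound from that lemma. Set $L=8k+8\omega^2/\delta^2$ and $\sigma=\delta/\sqrt{2L}$. By (1),
$$\log W_\sigma(\mathcal K)\le2k+\sqrt{2L}\,\omega/\delta<L/4+L/2\le(1-r^2/\delta^2)L .$$
Proposition 1 gives $\nu_\delta(\mathcal X)\le1+L$. ∎

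## EC.2. Proof of the lower bound (Theorem 3)

We apply (F3) at the minimizer of a randomly tilted barrier and show that each coordinate contributes almost 1 in expectation.

Rescale so that $a=1$. We may assume $0<\kappa<10^{-4}$, since the claim is trivial for larger $\kappa$ and follows by a limit for $\kappa=0$. Set
$$\eta=\tfrac32\kappa^{1/4}<0.15,\qquad\beta=4/\eta,\qquad T=4/\eta^2,\qquad U=4/\eta^3 .$$

*Step 1: An inequality for every tilt.* Let $\Phi$ be a barrier on $\Omega$ with parameter $\nu$. The function $\varphi=(\Phi+\beta\|\cdot\|^2/2)^*$ is finite on $\mathbb R^n$, and it is self-concordant by (F1). For each $\theta$, the point $x=\nabla\varphi(\theta)$ lies in $\Omega$ and satisfies $\nabla\Phi(x)=\theta-\beta x$.

Let the $\theta_i$ be independent, taking the values $\beta,-T,-U$ with probabilities $\eta,\ 1-2\eta,\ \eta$. Put $y_i=1$ if $\theta_i=\beta$ and $y_i=0$ otherwise, so that $y\in\operatorname{cl}\Omega$. Define
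$$G_i=(\theta_i-\beta x_i)(y_i-x_i)+2U[-x_i]^+ .$$
By (F3) and the hypothesis on $\Omega$,
$$\sum_iG_i\le\nu+2U\kappa n. \tag{4}$$
For the three values of $\theta_i$, the quantity $G_i$ is at least $\beta(1-x_i)^2$, $Tx_i$ and $U|x_i|$, respectively.

*Step 2: One coordinate.* Fix $i$ and condition on the other coordinates of $\theta$. Let $\psi(t)$ be the value of $\varphi$ at $\theta_i=t$. The three possible values of $x_i$ are
$$p=\psi'(\beta)\ \ge\ q=\psi'(-T)\ \ge\ z=\psi'(-U).$$
Since $\eta\beta=4$ and $\eta U=T$, the conditional mean $\bar G$ of $G_i$ satisfies
$$\bar G\ge4(1-p)^2+(1-2\eta)\,T\,(q+|z|). \tag{5}$$
Here $q+|z|\ge\max\{q,\,q-z\}\ge0$. If $p\le1/2$ or $q\ge1/4$, then (5) gives $\bar G\ge1$.

In the remaining case, $p-q>1/4$. By self-concordance, the function $\zeta=(\psi'')^{-1/2}$ is 1-Lipschitz. If $\zeta(-T)>\beta+4+T$, then $\zeta(t)>\beta+4-t$ on $[-T,\beta]$. This would give
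$$p-q\le\int_{-T}^\beta\frac{dt}{(\beta+4-t)^2}<\frac14,$$
a contradiction. Hence $\zeta(-T)\le\beta+4+T$, and so $\zeta(t)\le\beta+4-t$ for all $t\le-T$. Using $\beta+4\le2\eta T$, we obtain
$$q-z\ge\int_{-U}^{-T}\frac{dt}{(\beta+4-t)^2}\ge\frac1{(1+2\eta)T}-\frac1U\ge\frac{1-3\eta}T .$$
By (5), $\bar G\ge(1-2\eta)(1-3\eta)\ge1-5\eta$.

*Step 3: Summation.* We have shown that $\mathbb EG_i\ge1-5\eta$ for every $i$. Taking expectations in (4) gives
$$\frac\nu n\ge1-5\eta-\frac{8\kappa}{\eta^3}=1-\Big(\frac{15}2+\frac{64}{27}\Big)\kappa^{1/4}\ge1-10\kappa^{1/4}.\qquad∎$$

## EC.3. Proofs for the case studies

**Proof of Lemma 4.** Write a point of the hull as $\sum_ip_is_i$, with $p\ge0$ and $\sum_ip_i\le1$. Split $p_i=\lfloor mp_i\rfloor/m+q_i$. The vector of integer parts takes at most $\binom{N+m}m\le e^{m\ell}$ values. The remainder lies in
$$\mathcal Q=\Big\{\sum_iq_is_i:\ 0\le q_i\le1/m,\ \sum_iq_i\le1\Big\}.$$
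For $t>0$ and any such $q$, convexity of the exponential gives
$$\exp\Big(t\sum_iq_i\,g^\top s_i\Big)\le1+\frac1m\sum_ie^{t\,g^\top s_i}.$$
Maximize over $q$, take expectations and apply Jensen's inequality. This yields $e^{tw(\mathcal Q)}\le1+(N/m)e^{t^2R^2/2}\le e^{\ell+t^2R^2/2}$. Now take $t=\sqrt{2\ell}/R$. ∎

In the next two proofs, let $m=\lceil\rho^2\rceil<2\rho^2$ and $\ell=\log(e+eN/m)\le\log(e+eN/\rho^2)$.

**Proof of the upper bound in Theorem 4.** Lemma 4 and Theorem 1 give
$$\nu_\delta(\mathcal X)\le1+\big(\sqrt{m\ell}+2\rho\sqrt\ell\big)^2\le1+12\rho^2\ell .$$
The bound $n$ is (F4).

For the bound $N$, note that $\mathcal X$ lies in an affine subspace of dimension at most $N-1$. Take the product of its $\delta/2$-neighborhood in that subspace with an open ball of radius $\delta/2$ in the orthogonal complement. This product lies in $\mathcal N_\delta(\mathcal X)$, and by (F2) and (F4) it has a barrier with parameter at most $N$. ∎

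**Proof of the upper bound in Theorem 5.** The set $\{x:\|x\|<2R,\ a_i^\top x<b_i+\delta\ \forall i\}$ has a barrier with parameter $N+1$ by (F2), and one with parameter $n$ by (F4).

For the remaining bound, set $L=12\rho^2\ell$ and $\sigma=2\sqrt{2\ell}/\delta$. Apply Lemma 2 to
$$h(x)=\frac L\delta\max_i\,[a_i^\top x-b_i]^+,\qquad\mathcal Y=\frac L\delta\operatorname{conv}\{0,a_1,\dots,a_N\}.$$
Lemma 4 and (1) give $\log W_\sigma(\mathcal Y)\le m\ell+L/2$. On $\mathcal X$ we have $h=0$, so (2) gives
$$\phi\le\sigma^2R^2/2+m\ell+L/2=4\rho^2\ell+m\ell+L/2<L .$$
Everywhere, $\phi\ge h+\sigma^2\|\cdot\|^2/2\ge0$. Hence $\{\phi<L\}$ is bounded, and each of its points violates every constraint by less than δ. Lemma 1, applied to $\phi$, gives an admissible barrier with parameter $1+L$. ∎

**Proof of the lower bounds in Theorems 4 and 5.** Define the positive integers
$$k=\min\{\lfloor\kappa_0^2\rho^2\rfloor,\ n,\ \lfloor N/2\rfloor\},\qquad d=\min\{\lfloor n/k\rfloor,\ \lfloor\log_2(N/k)\rfloor\}.$$
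Split the first $kd$ coordinates into $k$ blocks of size $d$. For each subset $I$ of a single block, let $v_I=\mathbf 1_I/\sqrt d$. These vectors have norm at most 1, and there are at most $k2^d\le N$ of them. Repeat some if necessary to reach $N$. By (F2), we may restrict every barrier to the span of the first $kd$ coordinates.

For Theorem 4, use the points $Rv_I$. Their hull lies in the nonnegative orthant and contains the cube $[0,R/\sqrt d]^d$ in each block. By averaging over blocks, it contains $[0,a]^{kd}$ with $a=R/(k\sqrt d)$. Every point in the restricted domain of a δ-barrier satisfies
$$\frac1{kd}\sum_i[-x_i]^+\le\frac\delta{\sqrt{kd}}=\frac{\sqrt k}\rho\,a\le\kappa_0a .$$

For Theorem 5, use the constraints $-v_I^\top x\le0$. Then $\mathcal X$ contains $[0,a]^{kd}$ with $a=R/\sqrt{kd}$. Given $x$ in the restricted domain of an admissible barrier, take $I$ to be its set of negative coordinates in one block. The relaxed constraint bounds the sum of $[-x_i]^+$ over that block by $\delta\sqrt d$. Therefore
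$$\frac1{kd}\sum_i[-x_i]^+\le\frac\delta{\sqrt d}=\frac{\sqrt k}\rho\,a\le\kappa_0a .$$

In both cases, Theorem 3 gives $\nu\ge kd/2$. It remains to compare $kd$ with $\Lambda$.

- If $d=\lfloor n/k\rfloor$, which includes the case $k=n$, then $kd\ge n/2$.
- If $k=\lfloor N/2\rfloor$, then $kd\ge N/3$.
- Otherwise, $k\ge\kappa_0^2\rho^2/2$ and $N/\rho^2\le N/k<2^{d+1}$. Then $\log(e+eN/\rho^2)\le4d$.

In every case $kd\ge\kappa_0^2\Lambda/8$, so $\nu\ge\kappa_0^2\Lambda/16$. ∎
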